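\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\MMD}{MMD}

\title{Uniform MMD Convergence Rates via a Single Exponential Moment with Applications to Time-Varying Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Following a probability distribution over time calls for error bounds that hold at all times at once. Álvarez-López and Matabuena state such bounds for mixtures in Maximum Mean Discrepancy (MMD), with one rate for separated components and a slower one for colliding components. We give a short proof that treats both regimes together and quotes no concentration theorem. It consists of expanding a squared norm inside an exponential and applying Markov's inequality. The resulting rate, $\sqrt{\log n/n}$, depends neither on the separation nor on the dimension. The printed statement is false in two respects, and we correct both. An infinite time set needs a condition linking nearby samples, and ours is necessary for the empirical measure. Also, the slower rate is not optimal: up to logarithms, the optimal rate is $n^{-1/2}$ in both regimes.
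\end{abstract}

\section{Introduction}

How fast an estimated distribution approaches the true one is among the oldest questions in statistics. When the distribution moves with time, the question concerns a whole curve of estimates, and the natural loss is the largest error along that curve.

Digital health provides a concrete instance. Álvarez-López and Matabuena \cite{AM} describe the glucose distribution of a patient by a time-varying Gaussian mixture, which they fit by Maximum Mean Discrepancy (MMD) and then smooth with a Neural ODE. Their main theorem bounds the error before smoothing, uniformly in time. Its proof appeals to Pinelis' inequality, to minimax rates for singular mixtures, to Massart's maximal inequality and to the Borell--TIS bound.

We replace these tools by one elementary recursion, in which the mixture structure plays no role.

\subsection*{Notation and Problem Definition}

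Let $(F_t)_{t\in\T}$ be probability laws on $\R^d$. At time $t$ we have an i.i.d.\ sample $X_{t,1},\dots,X_{t,n_t}$ from $F_t$, with empirical measure $\widehat F_t$. Samples taken at different times may be dependent. We write
\[
n=\min_{t\in\T}n_t\ge2,\qquad r_n=\sqrt{\frac{\log n}{n}}.
\]
In \cite{AM}, each $F_t$ is a $K$-component mixture with $p$ parameters, and $\Delta_t$ is the smallest distance between the parameters of two of its components. For the estimator $G_t$ of $F_t$, Theorem~1 of \cite{AM} asserts that
\begin{equation}\label{eq:claim}
\sup_{t\in\T}\MMD(G_t,F_t)=
\begin{cases}
O_p(\Delta^{-2}r_n)&\text{if }\inf_t\Delta_t\ge\Delta>0\quad\text{(regular regime)},\\
O_p(n^{1/4}r_n)&\text{if some }\Delta_t=0\quad\text{(singular regime)},
\end{cases}
\end{equation}
possibly with a factor $\sqrt p$. It also asserts that both rates are optimal up to logarithms. The estimator can be read as the empirical measure or as the minimum-MMD mixture, and we cover both readings.

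\subsection*{Contributions}

\begin{enumerate}
\item We prove the rate $O_p(r_n)$, free of $\Delta$, $K$, $p$ and $d$, which implies both lines of \eqref{eq:claim}. The whole argument is Lemma~\ref{lem:main} followed by the proof of Theorem~\ref{thm:main}. On a fixed grid, or for Lipschitz trajectories, second moments suffice and the logarithm disappears (Proposition~\ref{prop:nolog}).

\item We settle the optimality assertion. It holds in the regular regime and fails in the singular one, since $n^{-1/2}$ is optimal up to logarithms in both (Proposition~\ref{prop:lower}).

\item We show that \eqref{eq:claim} can fail on $\T=[0,1]$ if nothing links the samples, even when $F_t$ is constant (Proposition~\ref{prop:counter}). Our added condition excludes no case in which \eqref{eq:claim} holds for the empirical measure (Remark~\ref{rem:full}).
\end{enumerate}

\section{Related Work and Preliminaries}

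On a finite set of times, our bound also follows from known inequalities, with better constants. What we contribute there is a simpler proof. We recall the objects involved and the arguments with which ours should be compared.

\paragraph{Maximum Mean Discrepancy (MMD)}
Fix $\sigma>0$ and the Gaussian kernel $k(x,y)=\exp(-|x-y|^2/(2\sigma^2))$. Let $\Hs$ be its reproducing kernel Hilbert space, and put $\Phi(x)=k(x,\cdot)$ and $\mu_P=\int\Phi\,\mathrm dP$. By definition, $\MMD(P,Q)=\|\mu_P-\mu_Q\|$; see \cite{Gretton}. The identity $\langle\Phi(x),\Phi(y)\rangle=k(x,y)$ gives
\begin{equation}\label{eq:feature}
\|\Phi(x)\|=1,\qquad \|\Phi(x)-\Phi(y)\|=\sqrt{2-2k(x,y)}\le|x-y|/\sigma .
\end{equation}
Moreover, $k(x,y)=\E e^{i\langle W,x-y\rangle}$ for $W\sim\mathcal N(0,\sigma^{-2}\mathsf{Id})$. In terms of the characteristic functions $\psi_P$ and $\psi_Q$, this yields
\begin{equation}\label{eq:fourier}
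\MMD^2(P,Q)=\E|\psi_P(W)-\psi_Q(W)|^2,
\end{equation}
which vanishes only when $P=Q$.

\paragraph{Concentration of Empirical Embeddings}
The shortest earlier route that we know bounds the mean of $\MMD(\widehat F_t,F_t)$ by a variance computation, controls the deviation from that mean by McDiarmid's inequality \cite{McDiarmid}, and takes a union bound. See \cite[Proposition~A.1]{TSM} and \cite{Briol,CAA} for one sample, and \cite[Lemma~1]{WLD} for a maximum over many. McDiarmid's inequality carries the difficulty there: its proof builds a Doob martingale, bounds the increments, and runs the Azuma--Hoeffding argument with an optimized parameter. Another route is Pinelis' inequality, obtained from a differential inequality for the hyperbolic cosine of the norm \cite{Pinelis} or by reduction to dimension two \cite{KS,JS}. For time-indexed mixtures, \cite{LAM} proves consistency of the MMD integrated over time.

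\paragraph{Normal Potentials}
We work with the function $\exp(\|s\|^2/(2b))$, where $b$ grows with the number of summands. This device is not ours. In dimension one it underlies Robbins' normal mixture martingale \cite{Robbins}. McMahan and Orabona \cite{MO} use it for online learning in Hilbert spaces, where they analyze it by solving a one-round minimax game. Regret bounds are turned into tail bounds in \cite{RS,JO}. For our purpose it is enough to expand the square and apply Hoeffding's convexity estimate \cite{Hoeffding} to the cross term.

\paragraph{Minimax Rates}
The rate $n^{-1/2}$ is minimax for a single kernel mean embedding \cite{TSM}. Our lower bound adapts the Gaussian shifts used there to mixtures and to many times, through Le Cam's two-point method \cite[Chapter~2]{Tsybakov}. Rates such as $n^{-1/4}$ arise when one estimates the mixing distribution; see \cite{Chen} and its correction in \cite{HK}. They do not constrain the MMD between the mixtures themselves.

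\section{Mathematical models}

The central object is the error process
\[
D_t=\mu_{\widehat F_t}-\mu_{F_t}=\frac1{n_t}\sum_{j=1}^{n_t}\bigl(\Phi(X_{t,j})-\mu_{F_t}\bigr),
\qquad \|D_t\|=\MMD(\widehat F_t,F_t).
\]
For a finite nonempty set $\tau\subset\T$, its discretization error is
\[
\omega(\tau)=\sup_{t\in\T}\,\min_{u\in\tau}\|D_t-D_u\|.
\]
If a supremum is not measurable, $O_p$ refers to outer probability.

\subsubsection*{MMD fitting}

We call a family of laws $(G_t)_{t\in\T}$ a \emph{fit} if
\[
\MMD(G_t,\widehat F_t)\le\MMD(F_t,\widehat F_t)+n^{-1/2}\qquad\text{for all }t\in\T.
\]
The empirical measure is a fit. So is any $G_t$ that minimizes $\MMD(\cdot,\widehat F_t)$, to within $n^{-1/2}$, over a model containing $F_t$. As usual for minimum distance estimators \cite{Briol,CAA}, the triangle inequality gives
\begin{equation}\label{eq:fit}
\MMD(G_t,F_t)\le2\|D_t\|+n^{-1/2}.
\end{equation}

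\subsubsection*{Sampling designs}

The data in \cite{AM} lie on a finite grid, while the proof there passes from an $n^{-1}$-net to $[0,1]$ by Lipschitz continuity. Design (A) below is the first setting. Designs (B) and (C) make the second precise, for cross-sectional and longitudinal data respectively.

\begin{enumerate}[label=(\Alph*)]
\item \emph{Grid.} The set $\T$ is finite. It may grow with $n$, provided $|\T|=O(n^a)$ for a fixed $a$.

\item \emph{Snapshots.} Here $\T=[0,1]$ and $\MMD(F_t,F_u)\le L|t-u|$ for a constant $L$. A fit is computed at the times $0,1/n,\dots,1$, and $G_t$ is its value at the nearest of these times.

\item \emph{Trajectories.} Here $\T=[0,1]$ and $X_{t,j}=X_j(t)$, for $n$ independent copies of a process $X$. We assume $|X(t)-X(u)|\le L|t-u|^\gamma$, with a fixed $\gamma>0$ and a random $L$ of finite mean.
\end{enumerate}

\paragraph{Why the squared norm?}
Adding a centred vector $Z$ to $s$ changes $\|s\|^2$ by $2\langle s,Z\rangle+\|Z\|^2$. The first term is a centred scalar and the second is bounded. Inside $\exp(\|s\|^2/(2b))$, averaging over the first term costs only the replacement of $b$ by $b-1$. Starting from $b=2N$, we can therefore remove $N$ summands one at a time. No separate estimate of the mean norm is needed, and there is no parameter to optimize.

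\subsection{Theory}

All proofs are collected in Section~\ref{sec:proofs}. We start with the only probabilistic estimate behind the main result.

\begin{lemma}[Exponential moment]\label{lem:main}
Let $Z_1,\dots,Z_N$ be independent centred random vectors in a real separable Hilbert space, with $\|Z_j\|\le1$. Then
\[
\E\exp\Bigl(\frac{\|Z_1+\dots+Z_N\|^2}{4N}\Bigr)\le\sqrt e<2 .
\]
\end{lemma}

Summing this bound over a grid gives the uniform rate.

\begin{theorem}[Uniform rate in both regimes]\label{thm:main}
Let $(F_t)_{t\in\T}$ be arbitrary laws, let $\tau\subset\T$ be deterministic, finite and nonempty, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every fit satisfies
\begin{equation}\label{eq:main}
\sup_{t\in\T}\MMD(G_t,F_t)\le10\sqrt{\frac{\log(2|\tau|/\delta)}{n}}+2\,\omega(\tau).
\end{equation}
In each of the designs \textup{(A)}, \textup{(B)} and \textup{(C)},
\[
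\sup_{t\in\T}\MMD(G_t,F_t)=O_p(r_n).
\]
\end{theorem}

Both lines of \eqref{eq:claim} follow, because $\Delta$ is a fixed positive number and $r_n\le n^{1/4}r_n$. The bound does not deteriorate as $\Delta\to0$.

\begin{remark}[The condition on $\omega$ is necessary]\label{rem:full}
Let $\rho_n$ be either rate in \eqref{eq:claim}, and let $\tau_n$ be any deterministic grids of size polynomial in $n$. By \eqref{eq:main}, every fit attains the rate $\rho_n$ once $\omega(\tau_n)=O_p(\rho_n)$. The net argument in \cite{AM} uses this condition without stating it. Conversely, $\omega(\tau_n)\le2\sup_t\|D_t\|$, so the condition holds whenever the empirical measure attains the rate $\rho_n$.
\end{remark}

In the two most basic settings, even Lemma~\ref{lem:main} can be dispensed with.

\begin{proposition}[Rates without the logarithm]\label{prop:nolog}
If $\T$ is finite, then $\E\sum_{t\in\T}\|D_t\|^2\le|\T|/n$. In design \textup{(C)} with $\gamma=1$ and $\E L^2<\infty$,
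\[
\E\sup_{t\in[0,1]}\|D_t\|\le\frac{1+\sigma^{-1}\sqrt{\E L^2}}{\sqrt n}.
\]
Hence every fit has uniform error $O_p(n^{-1/2})$, both on a fixed grid and for such trajectories.
\end{proposition}

We next turn to optimality. Translating a mixture does not change the separation of its components, so the following bound applies within either regime.

\begin{proposition}[Optimality]\label{prop:lower}
Fix a finite Gaussian mixture $F$ with positive definite covariances. There is $c=c(F,\sigma)>0$ with the following property. Suppose that $|\T|=M<\infty$ and that the $M$ samples are independent, each of size $n$. For every estimator $(G_t)$, there are translates $(F_t)$ of $F$ for which
\[
\mathbb P\biggl(\max_{t\in\T}\MMD(G_t,F_t)\ge c\,\min\Bigl\{1,\sqrt{\frac{\log(2M)}{n}}\Bigr\}\biggr)\ge\frac19 .
\]
\end{proposition}

Each of (A), (B) and (C) contains the case $M=1$: take $F_t$ constant in time and use the same sample throughout. Thus no estimator improves on $n^{-1/2}$ over any of these designs, even when the components are shared across time. The same is true for independent samples on a fixed grid, since a constant $F_t$ then gives one sample of size $nM$. By Theorem~\ref{thm:main}, the regular rate in \eqref{eq:claim} is therefore optimal in $n$ up to a logarithm, and the singular rate is not. Taking $M=n$ shows that the logarithm is needed in (A) when the means may vary with time.

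Finally, the term $\omega(\tau)$ cannot be removed by assuming that $t\mapsto F_t$ is smooth.

\begin{proposition}[Failure for unlinked samples]\label{prop:counter}
Let $\T=[0,1]$, and let every $F_t$ equal the same $K$-component Gaussian mixture $F$. Suppose that the samples are mutually independent, each of size $n$. Put $\kappa=\MMD(\delta_0,F)>0$, where $\delta_0$ is the point mass at the origin. For every $n$, almost surely,
\[
\sup_t\MMD(\widehat F_t,F)\ge\kappa,\qquad \sup_t\MMD(G_t,F)\ge\kappa-n^{-1/2},
\]
where $G_t$ minimizes $\MMD(\cdot,\widehat F_t)$, to within $n^{-1/2}$, over all $K$-component Gaussian mixtures.
\end{proposition}

\begin{remark}[Scope]
Inequality \eqref{eq:main} uses only $\|\Phi\|\le1$, so it holds for every continuous positive definite kernel with $k(x,x)\le1$. As in the proof in \cite{AM}, the kernel is fixed in advance. The numerical optimization, the ODE smoothing and the separate theorem of \cite{AM} on parameter estimation are not studied here.
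\end{remark}

\section{Discussion}

The uniform MMD rate rests on two facts: the features are bounded, and the observations within each sample are independent. Colliding components make the parameters harder to recover, but they do not slow the estimation of the distribution. The logarithm reflects only the number of times that must be controlled separately.

Consecutive glucose readings are serially dependent, which neither \eqref{eq:claim} nor Theorem~\ref{thm:main} allows within a sample. A natural next step is to adapt the recursion to the dependence conditions of \cite{CAA}.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
For $c>0$ and $|y|\le c$, convexity gives $e^y\le\cosh c+(y/c)\sinh c$. Hence a centred real variable with $|Y|\le c$ satisfies $\E e^Y\le\cosh c\le e^{c^2/2}$, and this is trivial for $c=0$.

Fix a vector $s$ and a number $b>1$. Expanding the square and taking $Y=\langle s,Z_j\rangle/b$, $c=\|s\|/b$, we get
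\[
\E\exp\Bigl(\frac{\|s+Z_j\|^2}{2b}\Bigr)
\le\exp\Bigl(\frac{1+\|s\|^2}{2b}+\frac{\|s\|^2}{2b^2}\Bigr)
\le e^{1/(2b)}\exp\Bigl(\frac{\|s\|^2}{2(b-1)}\Bigr),
\]
because $1/b+1/b^2\le1/(b-1)$. Now put $S_j=Z_1+\dots+Z_j$ and
\[
A_j=\E\exp\Bigl(\frac{\|S_j\|^2}{2(N+j)}\Bigr),\qquad A_0=1.
\]
By independence we may take $s=S_{j-1}$ and $b=N+j$ above. This gives $A_j\le e^{1/(2N)}A_{j-1}$, so $A_N\le\sqrt e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: The inequality.}
Apply Lemma~\ref{lem:main} to $Z_j=(\Phi(X_{t,j})-\mu_{F_t})/2$ with $N=n_t\ge n$, and sum over $\tau$:
\[
\E\sum_{t\in\tau}\exp\bigl(n\|D_t\|^2/16\bigr)\le2|\tau| .
\]
By Markov's inequality, the sum is at most $2|\tau|/\delta$ with probability at least $1-\delta$. On that event,
\[
\sup_{t\in\T}\|D_t\|\le\max_{t\in\tau}\|D_t\|+\omega(\tau)\le4\sqrt{\frac{\log(2|\tau|/\delta)}{n}}+\omega(\tau).
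\]
Together with \eqref{eq:fit} and $1\le2\sqrt{\log2}$, this proves \eqref{eq:main}.

\textbf{Step 2: The three designs.}
In (A), take $\tau=\T$, so that $\omega(\tau)=0$. In (B), apply (A) to the $n+1$ grid times; moving to the nearest of them adds at most $L/n$ to the error. In (C), let $L_j$ be the copy of $L$ attached to $X_j$. By \eqref{eq:feature},
\begin{equation}\label{eq:holder}
\|D_t-D_u\|\le\frac{|t-u|^\gamma}{\sigma}\Bigl(\frac1n\sum_{j=1}^nL_j+\E L\Bigr).
\end{equation}
The bracket has mean $2\E L$. A uniform grid with $\lceil n^{1/(2\gamma)}\rceil$ intervals therefore has $\omega(\tau)=O_p(n^{-1/2})$ and $\log|\tau|=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nolog}]
For i.i.d.\ square-integrable vectors $V_1,\dots,V_N$ in $\Hs$, the cross terms vanish and
\[
\E\Bigl\|\frac1N\sum_{j=1}^N(V_j-\E V_j)\Bigr\|^2\le\frac{\E\|V_1\|^2}{N}.
\]
With $V_j=\Phi(X_{t,j})$ this gives $\E\|D_t\|^2\le1/n$, which proves the first claim. With $V_j=\Phi(X_j(t))-\Phi(X_j(u))$ it gives $\E\|D_t-D_u\|^2\le|t-u|^2\,\E L^2/(\sigma^2n)$. Telescoping along the points $t_i=i2^{-\ell}$, $0\le i\le2^\ell$, we obtain
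\[
\E\max_i\|D_{t_i}\|\le\E\|D_0\|+\sum_{i=1}^{2^\ell}\E\|D_{t_i}-D_{t_{i-1}}\|\le\frac{1+\sigma^{-1}\sqrt{\E L^2}}{\sqrt n}.
\]
The process $D$ is continuous by \eqref{eq:holder}, so monotone convergence as $\ell\to\infty$ proves the second claim. The last claim follows from \eqref{eq:fit} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $F=\sum_s\alpha_s\,\mathcal N(m_s,\Sigma_s)$ and $\beta=\max_s(\Sigma_s^{-1})_{11}$. Define $h>0$ by
\[
\beta h^2=\min\{1,\log(2M)/n\}.
\]
Let $F_\pm$ be the translates of $F$ by $\pm h$ in the first coordinate, with densities $f_\pm$.

\textbf{Step 1: Distance in MMD.}
If $W_1^2\le\beta$, then $|hW_1|\le1$, and so $2|\sin(hW_1)|\ge|hW_1|$. By \eqref{eq:fourier},
\[
\MMD^2(F_+,F_-)=4\,\E\bigl[|\psi_F(W)|^2\sin^2(hW_1)\bigr]\ge c_0^2h^2,
\]
where $c_0^2=\E\bigl[|\psi_F(W)|^2W_1^2\,\mathbf 1_{\{W_1^2\le\beta\}}\bigr]$. We have $c_0>0$ because $\psi_F$ is continuous and $\psi_F(0)=1$.

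\textbf{Step 2: Overlap of the samples.}
Applying Cauchy--Schwarz to the sum over components and completing the square,
\[
\int\sqrt{f_+f_-}\ge\sum_s\alpha_s\exp\bigl(-h^2(\Sigma_s^{-1})_{11}/2\bigr)\ge e^{-\beta h^2/2}.
\]
Let $q_\pm=f_\pm^{\otimes n}$ and $\eta=\int\min(q_+,q_-)$, so that $\int\max(q_+,q_-)=2-\eta$. By Cauchy--Schwarz again,
\[
\frac1{2M}\le e^{-n\beta h^2}\le\Bigl(\int\sqrt{q_+q_-}\Bigr)^2\le\eta(2-\eta)\le2\eta .
\]

\textbf{Step 3: Guessing the signs.}
Choose each $F_t$ from $\{F_+,F_-\}$ uniformly and independently. Any rule recovers all $M$ signs with probability at most
\[
2^{-M}\prod_{t\in\T}\int\max(q_+,q_-)=(1-\eta/2)^M\le e^{-1/8}\le\frac89 .
\]
By Step~1, rounding each $G_t$ to the nearer of $F_\pm$ recovers all signs whenever $\max_t\MMD(G_t,F_t)<c_0h/2$. For some choice of signs, this event therefore has probability at most $8/9$. The claim follows with $c=c_0/(2\sqrt\beta)$.
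\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Fix an integer $\ell\ge1$. Each sample lies entirely in the ball $\{|x|\le\sigma/\ell\}$ with the same positive probability. By independence, this almost surely happens at some rational time $t$. At that time $\MMD(\widehat F_t,\delta_0)\le1/\ell$ by \eqref{eq:feature}, so $\MMD(\widehat F_t,F)\ge\kappa-1/\ell$.

Also by \eqref{eq:feature}, Gaussian mixtures with zero means and vanishing covariances tend to $\delta_0$ in MMD. Hence $\MMD(G_t,\widehat F_t)\le1/\ell+n^{-1/2}$, and $\MMD(G_t,F)\ge\kappa-2/\ell-n^{-1/2}$. Letting $\ell\to\infty$ gives both claims.
\end{proof}

\end{document}
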